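# No escape from tame convex valleys: sharp damping thresholds for Nesterov flows and iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $0<r<3$, a solution of $X''+\frac rtX'+\nabla F(X)=0$ can escape to infinity even though $F:\mathbb R^2\to\mathbb R$ is convex, has a Lipschitz gradient and attains its minimum. We determine when escape remains possible if $F$ is *tame*, that is, definable in an o-minimal structure. For tame convex objectives on $\mathbb R^d$ with a Lipschitz gradient and a minimizer, boundedness of all solutions in all dimensions holds exactly when $r>2$. For Nesterov's iteration with momentum $k/(k+r)$ and step $1/L$ on the same class, it holds exactly when $r>3/2$. Above these thresholds the trajectories and iterates converge, with no coercivity assumption. For $0<r<2$, the largest escape exponent of a flow in this class is $1-r/2$. The positive results extend to FISTA on tame convex problems with a minimizer and step below $1/L$. They also extend to flows with $r>1+2/p$ when the objective gap vanishes to order $p$ at a single minimizer.

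**Contents**

1. Introduction
2. Statements
3. Tame valleys
4. Balance laws for flows and iterates
5. The speed of escape
6. Boundedness above the threshold
7. Escaping examples
8. Related work and novelty
9. Open questions
10. Verification and AI disclosure

## 1 Introduction

The equation

$$X''(t)+\frac rtX'(t)+\nabla F(X(t))=0 \tag{1.1}$$

is the continuous model of Nesterov's method [1]. If $F$ is smooth and convex on $\mathbb R^d$ and has a minimizer, its solutions and the corresponding iterates converge for $r\ge3$ [2–6].

Goyal [7] showed that in Hilbert space both can escape to infinity for every $r<3$. He also found a semialgebraic planar valley, with a Lipschitz gradient, in which a trajectory from rest escapes exactly when $r\le2$. He asked whether $2$ is the threshold in finite dimension. Morteza [9] gave a negative answer: smooth planar examples exist for every $r<3$. His objectives are infinite sums of weaker and weaker walls, each acting on its own time scale.

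We prove that this kind of complexity is necessary. On tame objectives, which include all those expressed by finitely many algebraic operations, exponentials and logarithms, Goyal's valley has the worst possible threshold. For tame convex $F$ on $\mathbb R^d$ with a minimizer, we obtain three results.

1. *Flows* (Theorem 2.1). If $F-\min F$ vanishes to order $p$ at one minimizer, every solution is bounded and converges when $r>1+2/p$. A Lipschitz gradient gives $p=2$.
2. *Iterates* (Theorem 2.2). Nesterov's method with step at most $1/L$ and FISTA with step below $1/L$ are bounded and converge when $r>3/2$.
3. *Sharpness* (Theorem 2.3). Escape can occur at and below both thresholds (for flows, whenever $p>1$). For Lipschitz gradients and $r<2$, flows satisfy $\|X(t)\|\le t^{1-r/2+o(1)}$, and this exponent is attained.

The main point is that boundedness is proved, with no assumption on the size of the minimizer set. It cannot follow from an estimate with universal constants, because semialgebraic planar valleys already produce arbitrarily long finite excursions for $1<r<3$ [7, Proposition 5.1].

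Our proof compares the sublevel sets of $F$ inside large balls. Tameness forces a nearly affine contraction from each such set to the next. This gives a quadratic test function for each energy level and radius. We use these test functions first to exclude polynomial escape, and then to exclude escape at any speed.

## 2 Statements

A function $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is *tame* if its epigraph is definable in some o-minimal expansion of the real field [14]. Semialgebraic functions are tame. By Wilkie's theorem [16], so is every function representable by finitely many linear, second-order, semidefinite, exponential or power cone constraints.

For a proper lower semicontinuous convex $F$, a *solution* of (1.1) is a $C^2$ curve $X:[t_0,\infty)\to\mathbb R^d$, with $t_0>0$, such that $-X''-\frac rtX'\in\partial F(X)$. The initial velocity is arbitrary. In particular, solutions started from rest at time $0$ are covered.

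**Theorem 2.1 (Tame threshold for flows).** *Let $r>0$. All solutions are bounded, for every $d$ and every tame convex $F:\mathbb R^d\to\mathbb R$ with a Lipschitz gradient and a minimizer, if and only if $r>2$.*

*More precisely, let $F$ be tame, proper, lower semicontinuous and convex. Suppose that for one minimizer $z$ and some $p\ge1$,*

$$F(x)-F(z)=O(\|x-z\|^p)\qquad\text{as }x\to z. \tag{2.1}$$

*Then every solution has the following properties.*

*(a) If $r>1+2/p$, then $X$ is bounded and converges to a minimizer, and $F(X(t))-\min F=o(t^{-2})$.*

*(b) If $0<r\le1+2/p$, then $\|X(t)\|=O(t^a)$ and $F(X(t))-\min F=O(t^{2a-2})$ for every $a>1-\frac{rp}{p+2}$.*

For the iteration, let $F=f+\Psi$. Here $f$ is convex with an $L$-Lipschitz gradient, and $\Psi$ is proper, lower semicontinuous and convex. Define

$$X_0=Y_0,\qquad X_{k+1}=\operatorname{prox}_{\alpha\Psi}\big(Y_k-\alpha\nabla f(Y_k)\big),\qquad Y_{k+1}=X_{k+1}+\frac k{k+r}(X_{k+1}-X_k). \tag{2.2}$$

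We assume either $0<\alpha<1/L$, or $\Psi=0$ and $0<\alpha\le1/L$.

**Theorem 2.2 (Tame threshold for iterates).** *Let $r>0$. With $\Psi=0$ and $\alpha=L=1$, the iterates are bounded for every $d$, every tame $F$ with a minimizer and every $X_0$ if and only if $r>3/2$.*

*More precisely, let $F=f+\Psi$ be tame and have a minimizer, and let $\alpha$ be as above.*

*(a) If $r>3/2$, then $(X_k)$ is bounded and converges to a minimizer, and $F(X_k)-\min F=o(k^{-2})$.*

*(b) If $0<r\le3/2$, then $\|X_k\|=O(k^a)$ and $F(X_k)-\min F=O(k^{2a-2})$ for every $a>\max\{\frac34-\frac r2,\,1-r\}$.*

**Theorem 2.3 (Sharpness).** *In each case below there is a tame, proper, lower semicontinuous convex $F$ on $\mathbb R^3$, with a minimizer, having the stated property.*

*(a) For $p>1$ and $0<r\le1+2/p$, condition (2.1) holds and some solution has $\|X(t)\|\to\infty$.*

*(b) For $0<r\le3/2$, the gradient is 1-Lipschitz and some orbit of (2.2) with $\Psi=0$ and $\alpha=1$ has $\|X_k\|\to\infty$. If $r<3/2$, then $F$ can be semialgebraic.*

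*(c) For $0<r<2$, the gradient is 1-Lipschitz and some solution has $\limsup_{t\to\infty}\log\|X(t)\|/\log t=1-r/2$.*

The necessity of $r>2$ in Theorem 2.1 is Goyal's planar example [7, Theorem 2.2]. Everything else is proved below.

## 3 Tame valleys

In this section $H:\mathbb R^d\to[0,\infty]$ is tame, convex and lower semicontinuous, $H(0)=0$, and the domain of $H$ spans $\mathbb R^d$. For $e,R>0$ put

$$K(e,R)=\{x:\ H(x)\le e,\ \|x\|\le R\}.$$

This compact convex set contains $0$ and has nonempty interior. By convexity, $\ell K(e,R)\subset K(\ell e,\ell R)$ for $0<\ell\le1$.

### 3.1 Facts from o-minimal geometry

Every o-minimal expansion of the real field has an o-minimal expansion defining $\exp$ [15]. We may therefore assume that logarithms and real powers are definable. Sets described by first-order formulas in definable data are definable. We use three standard facts [14].

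- **Monotonicity.** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable real function on $(0,e_1)$ is $C^1$ and monotone near $0$.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Uniform finiteness.** In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded. Hence the total variation of each member is at most a fixed multiple of its supremum norm.

If $w>0$ is definable and $\log w(e)/\log e\to b\in\mathbb R$ as $e\downarrow0$, then

$$w(\ell e)/w(e)\to\ell^b\qquad\text{for each }\ell>0. \tag{3.1}$$

Indeed, $ew'(e)/w(e)$ has a limit by monotonicity, and l'Hôpital's rule identifies that limit as $b$.

### 3.2 Contracting a sublevel set

**Proposition 3.1.** *Fix $\kappa\ge0$ and $\mu>0$. There is $C_0=C_0(d,\kappa)$ such that, for each $\eta\in(0,\frac12]$, the following holds with some $e_\eta\in(0,1)$. Suppose*

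$$0<e<e_\eta,\qquad R\ge1,\qquad\Big|\frac{\log R}{\log(1/e)}-\kappa\Big|\le\eta. \tag{3.2}$$

*Then there are a polynomial $\psi$ of degree at most two, with $\psi(0)=0$, and an orthogonal projection $\Pi$ such that for all $x\in K(e,R)$,*

$$-C_0I\preceq\nabla^2\psi\preceq(\mu+C_0\eta)I, \tag{3.3}$$

$$\|\nabla\psi(x)+\kappa x\|\le C_0\eta R,\qquad\|\Pi x\|\le e^\mu, \tag{3.4}$$

$$H\big(x-\eta\nabla\psi(x)-\eta\Pi x\big)\le(1-\eta)H(x)+\eta^2e. \tag{3.5}$$

*If $H(x)=O(\|x\|^p)$ near $0$ and $\mu>1/p$, then $e_\eta$ can be chosen so that necessarily $\Pi=0$.*

*Proof.* Take $C_0$ large in terms of $d$ and $\kappa$, and suppose the assertion fails for some $\eta$. The pairs $(e,R)$ at which it fails form a definable set. By monotonicity and choice, it fails along a definable curve $R=R(e)$ for all small $e$. We construct $\psi$ and $\Pi$ along this curve. All limits below are as $e\downarrow0$.

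*Normalization.* Put $K_e=K(e,R(e))$ and $\kappa'=\lim\log R(e)/\log(1/e)$. Then $\kappa'\ge0$ and $|\kappa'-\kappa|\le\eta$. Let $B$ denote the unit ball. John's ellipsoid theorem and definable choice give definable matrices $T_e=U_eD_e$ with

$$T_eB\subset K_e-K_e\subset\sqrt d\,T_eB.$$

Here $U_e$ is orthogonal and $D_e=\operatorname{diag}(w_1,\dots,w_d)$, with $w_1\ge\dots\ge w_d>0$. The matrices $U_e$ converge, by monotonicity. Since $eK(1,1)\subset K_e\subset R(e)B$, we have $ce\le w_i\le2R(e)$ for some $c>0$. Hence

$$b_i=\lim\frac{\log w_i(e)}{\log e}\in[-\kappa',1].$$

The compact convex sets

$$S_e=\{(T_e^{-1}x,h):\ x\in K_e,\ H(x)/e\le h\le1\}$$

lie in $\sqrt d\,B\times[0,1]$. Their support functions converge pointwise by monotonicity, and are uniformly Lipschitz. So $S_e$ converges in the Hausdorff metric to a compact convex set $S$.

The projection $\widehat K$ of $S$ to $\mathbb R^d$ satisfies $\widehat K-\widehat K\supset B$, and $S$ contains $\widehat K\times\{1\}$ and $(0,0)$. Thus $S$ contains a ball, say of radius $2\rho$ about $(u_0,h_0)$. Put $\ell=1-\eta$. Comparing support functions shows that, for small $e$,

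$$(1-\eta^2)S_e+\eta^2(u_0,h_0)+\eta^2\rho B\subset S_{\ell e}, \tag{3.6}$$

where the ball is now taken in $\mathbb R^{d+1}$.

*Symmetrization.* Let $A=T_{\ell e}T_e^{-1}$. By (3.1), its matrix in the frame $U_e$ satisfies

$$U_e^TU_{\ell e}D_{\ell e}D_e^{-1}\longrightarrow\operatorname{diag}(\ell^{b_i}).$$

Let $\widetilde A$ be the symmetric operator whose matrix in this frame has the same entries on and below the diagonal. The matrix of $\widetilde A-A$ is strictly upper triangular and tends to zero. Since $w_j/w_i\le1$ for $j>i$, it follows that $T_e^{-1}(\widetilde A-A)T_e\to0$.

Also $R(\ell e)/R(e)\to\ell^{-\kappa'}\ge1$. So $\frac12K_e\subset K_{\ell e}$ for small $e$, and $T_{\ell e}^{-1}T_e$ is bounded. Consequently the point

$$y=(1-\eta^2)\widetilde Ax+\eta^2T_{\ell e}u_0$$

satisfies $T_{\ell e}^{-1}y=(1-\eta^2)T_e^{-1}x+\eta^2u_0+o(1)$, uniformly in $x\in K_e$. By (3.6),

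$$H(y)\le\ell e\big((1-\eta^2)H(x)/e+\eta^2h_0\big)\le(1-\eta)H(x)+\eta^2e.$$

*The polynomial.* Let $\Pi$ project onto the axes of the frame $U_e$ for which $b_i>\mu$. Define $\psi$ by $\psi(0)=0$ and $\eta(\nabla\psi(x)+\Pi x)=x-y$. This is possible because $\widetilde A$ is symmetric, and it gives (3.5). In the frame $U_e$, for small $e$,

$$\nabla^2\psi=\operatorname{diag}(b_i)-\Pi+O(\eta),\qquad\nabla\psi(0)=O(\eta R),$$

with constants depending only on $d$ and $\kappa$. This gives (3.3), since $b_i\le1$.

The coordinates of $x\in K_e$ satisfy $|x_i|\le\sqrt d\,w_i$. They are $o(R)$ if $b_i>-\kappa'$, and $o(e^\mu)$ if $b_i>\mu$. So $\operatorname{diag}(b_i)x=-\kappa'x+o(R)$ and $\Pi x=o(e^\mu)$, which gives (3.4). This contradicts the choice of the curve.

Finally, if $H(x)=O(\|x\|^p)$, then $K(e,R)$ contains a ball of radius $ce^{1/p}$ about $0$. For $\mu>1/p$ and small $e$, (3.4) forces $\Pi=0$. □

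### 3.3 Variation in the level

**Lemma 3.2.** *Fix $\mu$ and take $\kappa=0$. The polynomials $\psi_{e,R}$ of Proposition 3.1 can be chosen with the following property. There are $C_1$, independent of $\eta$, and $R_\eta$ such that, if $R\ge R_\eta$ and $e_1>\dots>e_m$ satisfy (3.2), then*

$$\max_j\sup_{K(1,R)}\|\nabla\psi_{e_j,R}\|+\sum_{j<m}\sup_{K(1,R)}\|\nabla\psi_{e_{j+1},R}-\nabla\psi_{e_j,R}\|\le C_1\eta R.$$

*Proof.* Choose $\psi$ definably as a function of $(\eta,R,e)$ wherever (3.3)–(3.5) can be satisfied, and set it to zero elsewhere.

Let $\mathcal C=\{\zeta:H(\tau\zeta)=0\text{ for all }\tau\ge0\}$, and fix unit vectors $\zeta_i\in\mathcal C$ forming a basis of its span. Since $0$ and $R\zeta_i$ belong to $K(e,R)$, (3.3) and (3.4) give

$$\|\nabla\psi(0)\|/R\le C_0\eta,\qquad\|\nabla^2\psi\,\zeta_i\|\le2C_0\eta,\qquad\|\nabla^2\psi\|\le\mu+C_0.$$

By uniform finiteness, the total variations in $e$ of $\nabla\psi(0)/R$, $\nabla^2\psi\,\zeta_i$ and $\nabla^2\psi$ are respectively $O(\eta)$, $O(\eta)$ and $O(1)$, uniformly in $\eta$ and $R$.

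If $R_n\to\infty$, $x_n\in K(1,R_n)$ and $x_n/R_n\to\zeta$, then $H(\tau x_n/R_n)\le\tau/R_n$ for large $n$, so $\zeta\in\mathcal C$. Hence, for $R\ge R_\eta$, each $x\in K(1,R)$ can be written as $R\sum c_i\zeta_i+y$ with $|c_i|\le C$ and $\|y\|\le\eta R$. Substituting this into $\nabla\psi(x)=\nabla\psi(0)+\nabla^2\psi\,x$ proves the lemma. □

## 4 Balance laws for flows and iterates

We treat both dynamics in one notation. Translate so that $0$ is a minimizer and the minimum value is $0$. For flows, use the minimizer in (2.1).

*Flows.* Put $H=F$, $v=X'$, $g=-X''-\frac rtX'$ and $\delta=0$. For a function $\varphi$ of time, put $\varphi^-=\varphi$.

*Iterates.* Use the time $t=k+r-2$, with $k\ge3$, and put $X(t)=X_k$. Write $\varphi^-(t)=\varphi(t-1)$ and $\varphi'=\varphi-\varphi^-$. An integral over $(s,t]$ means a sum over these times. Put $v=X'$, $g=Y_{k-1}-X_k$ and $\delta=\|g\|^2$. Then

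$$v=\beta v^--g,\qquad\beta=1-r/t.$$

If $\alpha L<1$, take $H=\alpha F$ and $\vartheta=\alpha L$. Convexity, the descent lemma and the optimality condition for the proximal step give

$$H(x)\ge H(X)+\langle g,x-X\rangle-\tfrac\vartheta2\delta\qquad\text{for all }x. \tag{4.1}$$

If $\Psi=0$ and $\alpha L=1$, take $H=((\alpha F)^*-\frac12\|\cdot\|^2)^*$. Then $\alpha F$ is the Moreau envelope of $H$, and $I-\alpha\nabla F=\operatorname{prox}_H$ [17, Theorem 18.15]. The function $H$ is tame, has the same minimizers as $F$, and satisfies $H\ge\alpha F$ and $\min H=0$. In this case (4.1) holds with $\vartheta=0$, as it does for flows.

In all cases $X$, $v$ and $g$ lie in the span of the domain of $H$. We restrict $H$ to that span, so that Section 3 applies. For a polynomial $\psi$ of degree at most two, define

$$E=H(X)+\tfrac12\|v\|^2,\qquad Q_\psi=t\,(\psi\circ X)'+(r-1)\psi(X^-).$$

**Lemma 4.1.** *The energy $E$ is nonincreasing. There is $c>0$ such that, as $t\to\infty$ and uniformly in $\psi$,*

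$$(t^2E)'\le2tE-rt\|v\|^2-ct^2\delta+o(tE), \tag{4.2}$$

$$Q_\psi'=t\big(\langle v,\nabla^2\psi\,v\rangle-\langle g,\nabla\psi(X)\rangle\big)+\|\nabla^2\psi\|\,o(tE+t^2\delta). \tag{4.3}$$

*Proof.* For flows, $g$ is a continuous selection of subgradients, so $(H\circ X)'=\langle g,v\rangle$. Differentiation gives $E'=-\frac rt\|v\|^2$, and both formulas hold without errors.

For iterates, add (4.1) at $x=X^-$ to the identity $\frac12\beta^2\|v^-\|^2=\frac12\|v+g\|^2$. This gives

$$E'\le-\tfrac12(1-\beta^2)\|v^-\|^2-\tfrac12(1-\vartheta)\delta.$$

Also $(t^2E)'=(2t-1)E+(t-1)^2E'$. Expanding $\psi$ gives the exact identity

$$Q_\psi'=t\Big(\tfrac{\beta+\beta^2}2\langle v^-,\nabla^2\psi\,v^-\rangle-\tfrac12\langle g,\nabla^2\psi\,g\rangle-\langle g,\nabla\psi(X)\rangle\Big).$$

Substitute $v^-=(v+g)/\beta$ in these formulas. The errors are multiples of

$$E+t\|v\|\|g\|+t\delta=O\big(t^{-1/2}(tE+t^2\delta)\big).$$

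In (4.2), the part of the error containing $\delta$ is absorbed because $\vartheta<1$. □

Write $N(x)=\frac12\|x\|^2$. By (4.1),

$$\langle g,X\rangle\ge H(X)-\delta/2. \tag{4.4}$$

Now let $\psi$ come from Proposition 3.1, with $\mu>1/p$ in the case of flows, and suppose $X(t)\in K(e,R)$. Apply (4.1) at the point appearing in (3.5). For flows $\Pi=0$, while for iterates $\|g\|\|\Pi X\|\le\eta e+e^{2\mu-1}\delta/\eta$. In both cases,

$$\langle g,\nabla\psi(X)\rangle\ge H(X)-2\eta e-(1+e^{2\mu-1})\,\delta/\eta. \tag{4.5}$$

The dissipation in (4.2) absorbs the last term whenever $e^{2\mu-1}=o(t)$. At the level $e\approx t^{-2}$ this permits any $\mu>1/4$, which explains the lower threshold for iterates.

## 5 The speed of escape

Put $u=t^2E+\|X\|^2$. Let $a_*=\max\{0,1-\frac{rp}{p+2}\}$ for flows, and $a_*=\max\{0,\frac34-\frac r2,1-r\}$ for iterates. The next proposition proves part (b) of Theorems 2.1 and 2.2.

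**Proposition 5.1.** *For every $a>a_*$, $u(t)=O(t^{2a})$.*

*Proof.* Since $E$ is nonincreasing and $\|v\|^2\le2E$, we have $u=O(t^2)$ and

$$u(t)\le Cu(s)\qquad\text{for }s\le t\le8s. \tag{5.1}$$

Let $a$ now be the infimum of the exponents $a'\ge0$ with $u=O(t^{2a'})$, and suppose $a>a_*$. Then $0<a\le1$ and $a+r-1>0$.

*Step 1: weighted means.* For small $\eta>0$ and large $T$, put

$$\omega(t)=\frac{t^{-2a+\eta}}{1+(t/T)^{2\eta}},\qquad I_T=\int\omega u\,\frac{dt}t,\qquad\mathsf M[\varphi]=\frac1{I_T}\int\omega\varphi\,\frac{dt}t.$$

Each $I_T$ is finite. Moreover $I_T\to\infty$, since otherwise (5.1) would give $u=O(t^{2a-\eta})$. Thus a bounded time interval contributes $o(1)$ to a mean as $T\to\infty$.

Below, constants in $O(\eta)$ are independent of $\eta$, and $T$ is taken large after $\eta$ is fixed. Since $t\omega'/\omega=-2a+O(\eta+1/t)$, integration or summation by parts gives

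$$\mathsf M[t\varphi']=2a\,\mathsf M[\varphi]+O(\eta)\qquad\text{whenever }|\varphi|\le Cu. \tag{5.2}$$

Define

$$P=\mathsf M[t^2H(X)],\qquad V=\mathsf M[t^2\|v\|^2],\qquad Z=\mathsf M[N(X)],$$

$$W=\mathsf M[\|tv-aX\|^2],\qquad G=\mathsf M[t^2\langle g,X\rangle].$$

The first four are nonnegative, and $P+V/2+2Z=1$. Applying (5.2) to $t^2E$ and using (4.2), we get

$$(2-2a)P\ge(a+r-1)V+c\,\mathsf M[t^3\delta]-O(\eta). \tag{5.3}$$

In particular $\mathsf M[t^3\delta]$ is bounded. Terms of size $o(u+t^3\delta)$ therefore have mean $o(1)$.

Next apply (5.2) to $N(X)$ and $Q_N$, and use (4.3). For iterates, the differences between $t(N\circ X)'$ and $t\langle X,v\rangle$, and between $N(X^-)$ and $N(X)$, are $O(u/t)$. We obtain

$$V=W+2a^2Z+O(\eta),\qquad G=W-2a(a+r-1)Z+O(\eta). \tag{5.4}$$

By (4.4), $G\ge P-O(\eta)$. So $P$, $Z$ and $V$ are each at most $CW+O(\eta)$. It now suffices to prove $W=O(\eta)$, because this contradicts $P+V/2+2Z=1$ for small $\eta$.

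If $a=1$, then (5.3) gives $V=O(\eta)$, and hence $W=O(\eta)$. Assume from now on that $a<1$.

*Step 2: a lower bound.* Put

$$\kappa=\frac a{2-2a},\qquad\varrho=\frac{a+r-1}{2-2a}.$$

Then $P\ge\varrho V-O(\eta)$ by (5.3). Since $\kappa(a+r-1)=a\varrho$, the terms containing $Z$ cancel when we substitute (5.4). This leaves

$$P+\kappa G\ge(\varrho+\kappa)W-O(\eta). \tag{5.5}$$

*Step 3: an upper bound from tameness.* Because $a>a_*$, we can choose $\mu\in(0,\varrho)$ with $\mu>1/p$ for flows, or with $(1-2\mu)(2-2a)<1$ for iterates. Put

$$R_n=2^{n(a-\eta)}+C\inf_{2^{n-2}<t\le2^{n-1}}\sqrt{u(t)},\qquad e_n=4^{-n}R_n^2.$$

By (5.1), we can fix $C$ so that $\|X\|\le R_n$ and $E\le e_n$ on $[2^{n-1},2^{n+1}]$. For large $T$,

$$\sum_n\omega(2^n)R_n^2\le C'I_T. \tag{5.6}$$

For large $n$ we have $2^{n(a-\eta)}\le R_n\le2^{n(a+\eta)}$. Therefore $\log R_n/\log(1/e_n)=\kappa+O(\eta)$. For iterates and small $\eta$, we also have $e_n^{2\mu-1}=o(2^n)$.

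Apply Proposition 3.1 to $(e_n,R_n)$, with a fixed multiple of $\eta$ in place of $\eta$, and put $\chi=\psi+\kappa N$. By (3.4), $\|\nabla\chi\|=O(\eta R_n)$ on $K(e_n,R_n)$. This set contains $0$, so on the window $(2^n,2^{n+1}]$ we have

$$\|\nabla^2\chi\,X\|=O(\eta R_n),\qquad|Q_\chi|=O(\eta R_n^2).$$

For iterates, the second estimate also holds at the preceding time. The first estimate and (3.3) give

$$t^2\langle v,\nabla^2\chi\,v\rangle\le(\mu+\kappa)\|tv-aX\|^2+O(\eta R_n^2).$$

Combining this with (4.3) and (4.5) yields

$$t^2H(X)+\kappa t^2\langle g,X\rangle\le(\mu+\kappa)\|tv-aX\|^2-tQ_\chi'+O(\eta R_n^2)+o(t^3\delta).$$

Integration by parts shows that $\int\omega Q_\chi'\,dt$ over the window is $O(\eta\,\omega(2^n)R_n^2)$. Sum over the windows and use (5.6) to get

$$P+\kappa G\le(\mu+\kappa)W+O(\eta).$$

Since $\mu<\varrho$, comparison with (5.5) gives $W=O(\eta)$. □

## 6 Boundedness above the threshold

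We prove part (a) of Theorems 2.1 and 2.2. Now $a_*=0$, so $u=O(t^\varepsilon)$ for every $\varepsilon>0$.

For flows, choose $1/p<\mu<(r-1)/2$ and put $\sigma=1$. For iterates, choose $1/4<\mu<(r-1)/2$, and then $\sigma>0$ with $(2+\sigma)(1-2\mu)<1$. Set

$$\lambda=\frac r{\mu+1/2}>2,\qquad\bar E=E+t^{-2-\sigma},\qquad A(t)=1+\int_{t_0}^t(\tau E+\tau^2\delta)\,d\tau.$$

Monotonicity of $E$, together with (4.3) and (4.4), gives

$$t^2E\le CA,\qquad Q_N\le CA. \tag{6.1}$$

### 6.1 An estimate inside a fixed ball

Let $\psi=\psi_{e,R}$ be as in Lemma 3.2. Consider a time at which $\|X\|\le R$ and $\bar E\le e<2\bar E$. For iterates, the choice of $\sigma$ gives $e^{2\mu-1}=o(t)$. Add $\lambda$ times (4.3) to (4.2), and use (3.3), (4.5) and $r-\lambda\mu=\lambda/2$. The result is

$$(t^2E+\lambda Q_\psi)'\le-(\lambda-2)tE-ct^2\delta+C\eta t\bar E+o(tE+t^2\delta).$$

Hence there is $c_1>0$, independent of $\eta$, such that for small $\eta$ and $t\ge t_\eta$,

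$$(t^2E+\lambda Q_\psi)'\le-c_1(tE+t^2\delta)+t^{-1-\sigma}. \tag{6.2}$$

Suppose that $s$ is large, that $R_\eta\le R\le(2\bar E(s))^{-\eta}$, and that $\|X\|\le R$ up to a time $t>s$. Split $(s,t]$ into the consecutive intervals on which $2^{-n-1}<\bar E\le2^{-n}$. On each of them, integrate (6.2) with $\psi_{2^{-n},R}$.

The boundary terms are $Q_\psi$ at the two ends and $Q_{\psi-\widetilde\psi}$ at each junction, where $\psi$ and $\widetilde\psi$ are the adjacent polynomials. Any of these polynomials $\chi$ vanishes at $0$, so at a time $\tau\in[s,t]$,

$$|Q_\chi|\le\big(\tau\|v\|+(r-1)R\big)\sup_{K(1,R)}\|\nabla\chi\|.$$

Lemma 3.2 bounds the sum of these suprema, regardless of the number of intervals. Using (6.1), we obtain

$$t^2E(t)-s^2E(s)+c_1\big(A(t)-A(s)\big)\le C\eta R\big(R+\sqrt{A(t)}\big)+\int_s^t\tau^{-1-\sigma}d\tau, \tag{6.3}$$

with $C$ independent of $\eta$.

### 6.2 No escape

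Suppose $X$ is unbounded, and let $s_j$ be the first time at which $\|X\|\ge2^j$. The velocity is bounded, so for large $j$ we have $s_j<s_{j+1}$ and $\|X\|\le2^{j+2}$ up to time $s_{j+1}$. Also $2^j\le s_j^{o(1)}$ and $\bar E(s_j)\le1/s_j$.

Thus (6.3) applies on $(s_j,s_{j+1}]$ with $R=2^{j+2}$, for all $j\ge j_\eta$. Summing over $j_\eta\le j<J$ gives

$$c_1A(s_J)\le C_\eta+C\eta\,2^J\big(2^J+\sqrt{A(s_J)}\big).$$

After enlarging the constants, this implies $A(s_J)\le C_\eta+C\eta\,4^J$.

On the other hand, $(N\circ X)'\ge0$ at the first crossing time $s_J$. So $Q_N(s_J)\ge(r-1)4^J/8$ for large $J$. By (6.1),

$$4^J\le C_\eta+C\eta\,4^J.$$

This is impossible if we fix $\eta$ small and let $J\to\infty$. Hence $X$ is bounded.

### 6.3 Convergence

Fix $R\ge\max\{R_\eta,\sup\|X\|\}$ and then take $s$ large. Now (6.3) holds for all $t>s$, so $A$ is bounded. Since $E$ is nonincreasing, $E=o(t^{-2})$.

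Let $z$ be any minimizer and put $N_z(x)=\frac12\|x-z\|^2$. By (4.1) and (4.3), $Q_{N_z}'\le C(tE+t^2\delta)$, and the right side is integrable. Moreover $Q_{N_z}=(r-1)N_z(X)+o(1)$ is bounded below. So $Q_{N_z}$ converges, and therefore $\|X-z\|$ converges.

The bounded curve $X$ has a cluster point, which is a minimizer by lower semicontinuity. Taking $z$ to be this point proves convergence. □

## 7 Escaping examples

Write points of $\mathbb R^3$ as $(x,y)$, with $y\in\mathbb R^2$. For a profile $\theta$, put

$$\Phi(x,y)=x\,\theta(\xi),\qquad\xi=\|y\|/x,\qquad x>0,$$

and take the lower semicontinuous extension that equals $+\infty$ for $x<0$. We use two kinds of profile: $\theta(\xi)=\xi^q$ with $q>1$, and $\theta(\xi)=\xi^4/\log^2\xi$ near zero, continued by a tangent line. In both cases $\Phi$ is tame, convex and nonincreasing in $x$. For small $\xi$,

$$-\partial_x\Phi=\xi\theta'(\xi)-\theta(\xi)\ge c\,\theta(\xi).$$

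**Lemma 7.1.** *Consider a flow for $\Phi$, or a sequence that eventually follows (2.2) with the step map $\operatorname{prox}_\Phi$. Suppose that eventually $x\ge1$ and $x'>0$, and that $E\to0$. If $x$ is bounded, then $r>1$ and $\int^\infty tE\,dt<\infty$.*

*Proof.* The force in the $x$ direction is nonnegative, so $x'\ge ct^{-r}$. Boundedness therefore forces $r>1$.

Apply (4.3), which is exact for the linear function $\psi(x,y)=x$. The quantity $tx'+(r-1)x^-$ has derivative at least $ct\Phi(X)$ for large $t$. It is eventually nondecreasing, and it is bounded along a sequence of times because $\int x'<\infty$. Hence $\int t\Phi(X)<\infty$.

Finally, (4.2) gives $(t^2E)'\le3t\Phi(X)-\frac{r-1}2t\|v\|^2$ for large $t$. So $\int t\|v\|^2<\infty$. □

### 7.1 Flows at and below the threshold

Take $F=\Phi$ with $\theta(\xi)=\xi^p$. Condition (2.1) holds at $(1,0)$. Start at time $1$ with $x=x'=1$ and with $J=\det(y,y')\ne0$. Rotational symmetry gives $J(t)=J(1)t^{-r}$. The solution stays in the smooth region $x\ge1$, $y\neq0$, and it is global because its energy is bounded. Proposition 5.1 gives $E\to0$.

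If $x$ were bounded, then

$$ct^{-r}\le\|y\|\,\|y'\|\le CE^{1/p+1/2}.$$

For $r\le1+2/p$ this gives $E\ge ct^{-2}$, contradicting Lemma 7.1. Since $x$ is increasing, $x\to\infty$. This proves Theorem 2.3(a).

### 7.2 Iterates for $r\le3/2$

We add a term that creates angular momentum during the first two steps. With $y=(y^{(1)},y^{(2)})$ and small $\varepsilon>0$, put

$$H(x,y)=\Phi(x,y)+\big(\tfrac{11}5-x+\varepsilon y^{(2)}\big)_+.$$

Let $F$ be the Moreau envelope of $H$. It is tame and convex, attains its minimum $0$, and has a 1-Lipschitz gradient. Its unit gradient step is $\operatorname{prox}_H$.

Start from $X_0=(0,\varepsilon,0)$. For $k=1,2$ we have $X_k=\operatorname{prox}_\Phi(X_{k-1}+(1,0,-\varepsilon))$, because these points are close to $(k,0,0)$, where the added term is positive and affine. At these steps $\operatorname{prox}_\Phi$ multiplies $y$ by a positive number. Hence $J_k=\det(y_{k-1},y_k)$ satisfies $J_2\ne0$.

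Since $H$ is nonincreasing in $x$, the sequence $x_k$ is increasing, and $x_3\ge2+\frac1{1+r}\ge\frac{12}5$. The energy is at most $1$ from the second step on, so $\|y_k\|\le Cx_k$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, the added term therefore vanishes near $X_k$ for every $k\ge3$. For those $k$,

$$J_k\big(1+\theta'(\xi_k)/\|y_k\|\big)=(1-r/t)\,J_{k-1}. \tag{7.1}$$

Suppose $x_k$ is bounded. By Proposition 5.1 and Lemma 7.1, $\sum tE<\infty$. Hence $\theta(\xi)\le E=o(t^{-2})$. Take the logarithmic profile. Then

$$\sum\frac{\theta'(\xi)}{\|y\|}\le C\sum\frac{\sqrt E}{\log t}\le C\Big(\sum tE\Big)^{1/2}\Big(\sum\frac1{t\log^2t}\Big)^{1/2}<\infty.$$

By (7.1), $|J_k|\ge ct^{-r}\ge ct^{-3/2}$. Also $|J_k|\le C\xi\sqrt E$. It follows that $|\log\xi|\le C\log t$, and then

$$ct^{-6}\le\xi^4E^2\le CE^3\log^2t.$$

Thus $E\ge ct^{-2}(\log t)^{-2/3}$, contradicting $\sum tE<\infty$. So $x_k\to\infty$.

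If $r<3/2$, we may instead take $\theta(\xi)=\xi^q$, with rational $q>4$ and $r\le1+2/q$. Then $F$ is semialgebraic. If $x_k$ is bounded, $\theta'(\xi)/\|y\|\le CE^{1-2/q}$ is summable, and (7.1) gives $ct^{-r}\le E^{1/q+1/2}$. Hence $E\ge ct^{-2}$, again a contradiction. This proves Theorem 2.3(b) and completes Theorem 2.2.

### 7.3 The fastest escape

Let $0<r<2$ and $m=1+2/r>2$. Following the Moreau valleys of [7], define

$$F(x,y)=\max_{\|\zeta\|^m\le\gamma\le1}\Big(\langle\zeta,y\rangle-\gamma x-\tfrac12\gamma^2-\tfrac12\|\zeta\|^2\Big).$$

This function is tame and convex, with $F\ge0=F(0)$. Its gradient $(-\gamma,\zeta)$ is the projection onto a compact convex set, so it is 1-Lipschitz.

Start as in Section 7.1, and put $\rho=\|\zeta\|$ along the solution. Since $x\ge1$, we have $\gamma=\rho^m$. Proposition 5.1 gives $F(X)\to0$, so $\rho\to0$. For large $t$, optimality in $\rho$ gives $\|y\|=mx\rho^{m-1}+m\rho^{2m-1}+\rho$. Therefore

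$$\|y\|\le C(x\rho^{m-1}+\rho),\qquad F(X)\le\rho\|y\|\le C(x\rho^m+\rho^2). \tag{7.2}$$

Suppose $x=O(t^{1-r/2-m\varepsilon})$ for some $\varepsilon>0$. The equation $(t^rx')'=t^r\rho^m$ implies $x(4T)\ge cT\int_T^{2T}\rho^m$. By Hölder's inequality, the average of $\rho^j$ over $[T,2T]$ is then $O(T^{-j(r/2+\varepsilon)})$ for $0<j\le m$.

By (7.2), the average of $\|y\|$ is $O(T^{-r/2-\varepsilon})$, and that of $F(X)$ is $O(T^{-r})$. The identity $(t^{2r}E)'=2rt^{2r-1}F(X)$ now gives $E=O(t^{-r})$. So the average of $|J|\le\|y\|\sqrt{2E}$ is $O(T^{-r-\varepsilon})$. This contradicts $J=J(1)t^{-r}$. Together with Theorem 2.1(b), it proves Theorem 2.3(c). □

## 8 Related work and novelty

The closest results are those of Goyal [7] and Morteza [8, 9]. Besides the examples described in Section 1, Morteza [8] computed the threshold $1+2/p$ for a trajectory in the planar valley $\|(x,y)\|_p-x$, for $1<p\le2$. Theorem 2.3(a) is a variant of these examples. Theorem 2.1(a) shows that no tame convex objective satisfying (2.1), in any finite dimension, has a larger threshold. In particular, the counterexamples of [9] for $r>2$ cannot be definable in any o-minimal structure. Theorem 2.3(b) answers the question in [7] about finite-dimensional unbounded iterates for some $1<r<3$.

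For general convex objectives and $r<3$, the known value bound has exponent $2r/3$ [10, 11]. Aujol, Dossal and Rondepierre [12] obtain the exponent $2rp/(p+2)$, and the transition at $1+2/p$, under a gradient inequality of the form $\langle\nabla F(x),x-z\rangle\ge p(F(x)-F(z))$. Far along Goyal's valley, this inequality fails for each fixed minimizer $z$ and each $p>1$. Proposition 3.1 replaces it, using only tameness and an upper bound on $F$ near one point.

Tameness is usually applied to inertial dynamics through the Kurdyka–Łojasiewicz inequality. For constant friction, that approach gives convergence of trajectories that do not escape [19]. Here tameness is used to rule out escape itself. To our knowledge, the boundedness theorems, the escape exponent and Proposition 3.1 are new.

Several tools are borrowed. The combination $t^2E+\lambda Q_\psi$ generalizes the Lyapunov functions of [1, 2, 10]. The inequality (4.1) is the basic estimate for FISTA [13], and the last step of Section 6 follows Alvarez [20]. Normalizing convex sections by John ellipsoids is familiar from Caffarelli's work on the Monge–Ampère equation. The truncated weights of Section 5 are in the style of Agmon's decay estimates. The angular momentum argument, including a temporary perturbation that creates it, appears in Ryu [18].

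## 9 Open questions

The escaping iterates at $r=3/2$ use a logarithm. Are the iterates bounded at this endpoint for every semialgebraic convex objective with a Lipschitz gradient and a minimizer? Is the discrete escape exponent $\frac34-\frac r2$ attained for $\frac12<r<\frac32$? Does Theorem 2.2 hold for composite problems at the exact step $1/L$? In that case our energy inequality loses the dissipation term $\delta$.

## 10 Verification and AI disclosure

This manuscript was produced by an AI system. Its proofs are conventional, and they have not been machine-checked or peer reviewed.
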